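# Rigidity of indices built on sensitivity functionals: a total index bounded by one sees only the covariance

Claude

*Autonomous unpublished manuscript*

## Abstract

Sensitivity functionals (SFs) are the random vectors whose variances define Sobol' indices. Lamboni proposed to measure them with kernels, in order to capture higher moments while keeping the total index below one. We prove that these two aims are incompatible. For any lower semicontinuous measure of the size of a distribution, the total index is always at most one if and only if that measure is a nondecreasing function of the covariance. This holds for each model behavior, and for functional and heavy-tailed outputs. The reason is a theorem on conditional centering: finitely many operations $Y\mapsto Y-\mathbb E[Y|G]$ turn any centered distribution on $\mathbb R^n$ into any bounded centered distribution with strictly smaller covariance. We find the optimal order of the number of operations in fixed dimension, and we classify all admissible kernels. We also show that a norm whose total index never exceeds $1+\varepsilon$ lies between the moments of orders $2\pm O(\sqrt\varepsilon)$. This rate is sharp.

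## 1. Introduction

Users of a simulator often care more about its tails and rare regimes than about its variance. Sobol' indices [2, 3] and their multivariate versions [4, 5, 6] use second moments only, but they are easy to read. The first-order index is at most the total index, and the total index is at most one. The last inequality says that no group of inputs matters more than all the inputs together.

Lamboni [1] proposed to keep these properties while going beyond second moments, for any model behavior described by a weight function. The method has two stages: i) form the first-order and total SFs by taking conditional expectations of the outputs, and ii) measure their distributions with a kernel instead of the variance. Lemma 1 of [1] asserts that the total index is at most one for a large class of kernels, including the $\ell_p$-based ones. That inequality is false as stated (Section 5.1). This leaves the question behind the method: which kernels, or more generally which measures of a distribution, do give a total index bounded by one?

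Two related special cases are classical. Firstly, a loss that depends only on the error, and whose expectation is always minimized by the mean, is quadratic [7]. Secondly, $L^2$ is the only rearrangement-invariant space on $[0,1]$ on which centering is a contraction [8, 9]. The norm of centering on $L^p$ was computed in [10], and the conditional version is in [11]. These results concern expected losses or norms, applied to variables with arbitrary means. They do not cover general functionals of centered vectors, and they do not identify the distributions that centering can produce. Other indices that go beyond the variance [12, 13, 14, 15] use conditional or joint distributions of inputs and outputs, rather than the distribution of an SF.

This paper answers the question. We show that

i) up to closure, the covariance is the only obstruction to transforming one distribution into another by repeated conditional centering;

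ii) under a mild continuity condition, a total index that is always at most one is therefore covariance-based;

iii) with no regularity condition, the only admissible rotation-invariant kernel indices are combinations of the two known generalized sensitivity indices;

iv) a tolerance $\varepsilon$ above one allows the order of the moments to move by about $\sqrt\varepsilon$, and no more.

Statement i) is a counterpart of Strassen's theorem [16], which describes the distributions of $\mathbb E[Y|G]$ through all convex functions. For iterated residuals $Y-\mathbb E[Y|G]$, only the quadratic functions remain. The proof borrows one idea: many nearly parallel projections rotate a vector with little loss. This is the Zeno effect [17]; related constructions for products of projections and of conditional expectations are in [18, 19]. Our task is to realize such rotations by centering, and then to remove exactly the noise that they create.

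Section 2 describes the distributions reached by repeated centering. Section 3 classifies the indices bounded by one, and Section 4 treats those that exceed one only slightly. Examples are given in Section 5, and Section 6 concludes. The longer proofs are in the appendices.

## General notations

Outputs take values in a separable real Banach space $\mathcal Y$, with dual $\mathcal Y^*$. The main case is $\mathbb R^n$ with the Euclidean norm $|\cdot|$. A vector is *centered* if it is integrable with mean zero, and *simple* if it takes finitely many values. For a centered $Y$, we set
$$
q_Y(a):=\mathbb E\langle a,Y\rangle^2\in[0,\infty],\qquad a\in\mathcal Y^* .
$$
For square-integrable vectors in $\mathbb R^n$, $\Sigma_Y$ is the covariance matrix, and $q_Z\le q_Y$ means $\Sigma_Z\preceq\Sigma_Y$. For real variables, $\|\cdot\|_p$ is the $L^p$ norm.

We write $\overset d=$ for equality in distribution. The letters $\sigma,\sigma'$ denote uniform random signs. The variable $\tau$ equals $0$ with probability $1/2$ and $\pm\sqrt2$ with probability $1/4$ each. All random elements take values in standard Borel spaces, so that couplings can be glued and conditional distributions can be simulated from a uniform variable [20].

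## 2. Distributions of total sensitivity functionals

This section identifies the total SF with one conditional centering, and then determines what can be reached by repeating this operation.

### 2.1. Indices built on sensitivity functionals

Fix a weight function, hence a vector $\mathbf X^w$ of $d$ target inputs. Fix also a nonempty proper subset $u\subset\{1,\dots,d\}$ and a dependency model $\mathbf X^w_{\sim u}=r(\mathbf X_u^w,\mathbf U)$, where $\mathbf U$ is independent of $\mathbf X^w_u$. Throughout, we assume that

**(A1):** the distributions of $\mathbf X_u^w$ and $\mathbf U$ have no atoms, and $\mathbf U$ is almost surely a Borel function of $\mathbf X^w$.

This holds in the setting of [1]. There, $\mathbf X^w$ has a density and $r$ is built from conditional quantiles, so the conditional distribution functions recover $\mathbf U$. For independent continuous inputs, one can take $\mathbf U=\mathbf X_{\sim u}$.

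A model is a Borel map $f:\mathbb R^d\to\mathcal Y$ such that $f(\mathbf X^w)$ is integrable. Its centered output, first-order SF and total SF are
$$
f^c:=f(\mathbf X^w)-\mathbb E f(\mathbf X^w),\qquad f_u^{fo}:=\mathbb E[f^c|\mathbf X_u^w],\qquad f_u^{tot}:=f^c-\mathbb E[f^c|\mathbf U].
$$
The weight, $u$ and $r$ stay fixed while $f$ varies.

**Definition 1.** A *dispersion* $D$ assigns to each centered vector a number in $[0,\infty]$ that depends only on its distribution. The associated indices are
$$
S_u^D:=\frac{D(f_u^{fo})}{D(f^c)},\qquad S_{T_u}^D:=\frac{D(f_u^{tot})}{D(f^c)} .
$$
An inequality $S^D_{T_u}\le K$ is always read as $D(f_u^{tot})\le K\,D(f^c)$.

The kernel-based indices $S_u^k$, $S_{T_u}^k$ of [1] correspond to $D_k(Y):=\mathbb E\,k(Y,Y')$, where $Y'$ is an independent copy of $Y$. Definition 1 also allows quantile ranges, tail risk measures and distances to the point mass at zero.

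**Definition 2.** Let $Y,Z$ be centered. We write $Y\to Z$ if there are a copy $\tilde Y$ of $Y$ and a random element $G$, called the *signal*, such that
$$
\tilde Y-\mathbb E[\tilde Y|G]\overset d=Z .
$$
We write $Y\to_N Z$ if a chain of at most $N$ such steps leads from $Y$ to $Z$. We then say that $Z$ is *reachable* from $Y$.

**Proposition 1.** *We have $Y\to Z$ if and only if some model satisfies $f^c\overset d=Y$ and $f_u^{tot}\overset d=Z$.*

*Proof.* See Appendix A. □

### 2.2. Rotation and removal of noise

It is convenient to allow some noise at first. We write $Y\ge_{cx}Z$ if there is a coupling with $\mathbb E[Y|Z]=Z$. We write $Y\Rightarrow_N Z$ if $Y\to_N W\ge_{cx}Z$ for some $W$. In particular, $\Rightarrow_0$ is $\ge_{cx}$. All these relations depend only on distributions and are preserved by continuous linear maps.

**Lemma 1.**

*(i) If $Y_1,Y_2$ are independent and centered, then $Y_1+Y_2\ge_{cx}t_1Y_1+t_2Y_2$ for $t_1,t_2\in[0,1]$.*

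*(ii) If $Y\Rightarrow_N Z$ and $Z\Rightarrow_{N'}W$, then $Y\Rightarrow_{N+N'}W$.*

*(iii) Let $\alpha\Rightarrow_N\beta$ be real variables, and let $(V,V')$ be a bounded pair of vectors. Take the real variable, the pair and $\sigma'$ independent. Then $\alpha V+\sigma'V'\Rightarrow_N\beta V+t\sigma'V'$ for $t\in[0,1]$.*

*Proof.* See Appendix B. □

We say that $Y$ and $Z$ are *$K$-linked* if, for every integer $N\ge K$,
$$
Y\Rightarrow_N(1-K/N)Z\qquad\text{and}\qquad Z\Rightarrow_N(1-K/N)Y .
$$
By Lemma 1, this property persists when $K$ increases. The links below come from weak signals that turn a vector by an angle $\delta$ at a cost of order $\delta^2$.

**Lemma 2.**

*(i) Two centered vectors in $\mathbb R^n$ with identity covariance, both bounded by $R$, are $5nR^2$-linked.*

*(ii) If $Y_1,Y_2$ are independent copies of a centered $Y$, then $Y$ and $(Y_1-Y_2)/\sqrt2$ are $3$-linked.*

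*(iii) In the setting of Lemma 1 (iii), $\sigma V+\sigma'V'$ and $\tau V+\sigma'V'$ are $10$-linked.*

*Proof.* See Appendix C. □

The next lemma removes the noise exactly, at the price of a sign and a factor close to one.

**Lemma 3.** *If $W\ge_{cx}A$, then $W\to_{4m}-(1-1/m)A$ for every integer $m\ge2$.*

*Proof.* See Appendix D. □

### 2.3. Reachable distributions

Theorem 1 gives the number of steps needed to change the shape of a distribution when a loss of scale $e^{-\eta}$ is allowed.

**Theorem 1.** *Let $Y,Z$ be centered vectors in $\mathbb R^n$ with the same invertible covariance $\Sigma$. Assume that $|\Sigma^{-1/2}Y|\le L$ and $|\Sigma^{-1/2}Z|\le L$, and set $\Lambda:=1+\log L$.*

*(i) For $0<\eta\le\Lambda$, we have*
$$
Y\to_N e^{-\eta}Z\qquad\text{with}\qquad N\le 4000\,n^2\Lambda^2/\eta .
$$

*(ii) The order $\Lambda^2/\eta$ is optimal. For $L>1$, let $Z_L$ equal $\pm L$ with probability $1/(2L^2)$ each, and $0$ otherwise. If $\sigma\to_N e^{-\eta}Z_L$ and $0<\eta\le\frac16\log L$, then $N\ge c_0(\log L)^2/\eta$, where $c_0>0$ is absolute.*

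*Proof.* See Appendix E. □

For general distributions, we obtain the following characterization. No second moment is assumed.

**Theorem 2.** *Let $Y,Z$ be centered vectors in $\mathcal Y$.*

*(i) Assume that $\mathcal Y=\mathbb R^n$, that $Z$ is bounded and that $q_Z\le q_Y$. Then $cZ$ is reachable from $Y$ for every $c\in[0,1)$. If $Y$ and $Z$ are simple, all vectors of the chain can be taken simple.*

*(ii) In general, $q_Z\le q_Y$ if and only if there are vectors $Z_j$, each reachable from $Y$, such that $\mathbb E\|Z_j-Z\|\to0$.*

*Proof.* See Appendix F. □

**Remark 1.** On the real line, a bounded centered $Z$ is reachable from $Y$ if and only if $Z\overset d=Y$ or $\mathbb E Z^2<\mathbb E Y^2\le\infty$. Indeed, a step that preserves a finite variance subtracts zero.

## 3. Total indices bounded by one

This section applies Theorem 2, first to general dispersions and then to kernels.

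### 3.1. General dispersions, including functional outputs

We call $D$ *lower semicontinuous* if $D(Z)\le\liminf D(Z_j)$ whenever $\mathbb E\|Z_j-Z\|\to0$. By Fatou's lemma, $D_k$ has this property when $k$ is continuous and nonnegative. So do the time-integrated versions used in [1] for dynamic models, with $\mathcal Y=L^1(\Theta;\mathbb R^n)$.

**Theorem 3.** *Let $D$ be a dispersion.*

*(i) Let $\mathcal Y=\mathbb R^n$, and assume that $S^D_{T_u}\le1$ for all bounded models. Then, for all bounded centered $Y,Z$,*
$$
\Sigma_Z\preceq\Sigma_Y\quad\Longrightarrow\quad D(cZ)\le D(Y)\ \text{ for all }c\in[0,1).
$$
*The same holds with "simple" in place of "bounded".*

*(ii) Let $\mathcal Y$ be arbitrary and $D$ lower semicontinuous. Then $S^D_{T_u}\le1$ for all models if and only if $D(Y)=\Psi(q_Y)$ for some nondecreasing map $\Psi$.*

*Proof.* By Proposition 1, the bound on the index says that $D$ does not increase along a step $Y\to Z$. It then does not increase along a chain. A chain that starts from a bounded vector stays bounded, so (i) follows from Theorem 2 (i).

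For (ii), Theorem 2 (ii) and lower semicontinuity show that $q_Z\le q_Y$ implies $D(Z)\le D(Y)$. This is the stated representation. The converse holds because $q_{f_u^{tot}}\le q_{f^c}$. □

Part (i) needs no regularity at all. For instance, it shows that a positively homogeneous $D$ is a function of the covariance on bounded vectors.

**Remark 2.** Changing the normalization does not help. Suppose that, for each model, an index is a strictly increasing function of $D(f_u^{tot})$. The total SF of the full set of inputs is $f^c$. Requiring that the group $u$ never outrank the full set is therefore the hypothesis of Theorem 3.

**Remark 3.** Heavy tails, one of the motivations of [1], cannot be handled in this way. Let $n=1$, and assume that $S^D_{T_u}\le1$ for all models. By Theorem 2 (i), a variable $Y$ with infinite variance satisfies $D(Y)\ge D(Z)$ for every bounded centered $Z$. If $D$ is lower semicontinuous, all such $Y$ have the same dispersion. A total SF with infinite variance then has an index that is either one or undefined.

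### 3.2. Classification of kernels

Let $k$ be a symmetric positive semidefinite kernel on $\mathbb R^n$, with feature map $\phi(y):=k(y,\cdot)$ in its Hilbert space $\mathcal F_k$. As in [1], we assume that $\phi(0)=0$. We do not assume convexity, continuity or measurability.

**Theorem 4.** *The following statements are equivalent.*

*(a) $S^k_{T_u}\le1$ for all simple models.*

*(b) There are linear maps $B$ and $Q$, with values in $\mathcal F_k$, such that for all $y,z$,*
$$
\phi(y)=By+Q(yy^{\mathsf T}),\qquad \langle Q(yy^{\mathsf T}),Q(zz^{\mathsf T})\rangle\ge0 .
$$

*In that case $D_k(Y)=\|Q(\Sigma_Y)\|^2$, and the bound holds for all square-integrable models. If moreover $k(Oy,Oz)=k(y,z)$ for all orthogonal matrices $O$, then*
$$
D_k(Y)=a\,(\operatorname{tr}\Sigma_Y)^2+b\,\operatorname{tr}(\Sigma_Y^2)\qquad\text{for some }a,b\ge0. \tag{1}
$$

*Proof.* See Appendix G. □

In particular, every nonzero bounded kernel with $\phi(0)=0$ violates the bound on some model. This includes the Gaussian kernel recentered at zero.

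### 3.3. Links with known indices

#### 3.3.1. Sobol' and generalized sensitivity indices

The two terms of (1) come from the kernels $|y|^2|z|^2$ and $\langle y,z\rangle^2$. As noted in [1], these kernels give the squares of the generalized sensitivity indices of the first and second types [4, 5, 6]. Theorem 4 shows that they generate all the admissible rotation-invariant cases. For $n=1$, only the squared Sobol' index remains.

#### 3.3.2. Morris-type screening measures

Finite differences [21] escape the obstruction. Let $n=1$, and let $f_u^*$ be the difference of two outputs that share $\mathbf U$ and use independent copies of $\mathbf X_u^w$. Write $Y=f(\mathbf X^w)$. Since $|y-z|=\int(\mathbb 1_{y\le t}-\mathbb 1_{z\le t})^2dt$, we have
$$
\mathbb E|f_u^*|=2\int\mathbb E\operatorname{Var}(\mathbb 1_{Y\le t}|\mathbf U)\,dt\ \le\ 2\int\operatorname{Var}(\mathbb 1_{Y\le t})\,dt=\mathbb E|Y-Y'| .
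$$
The ratio of the two sides is Da Veiga's total index [12] for the energy-distance kernel. Thus the quantity that serves in [1] as an upper bound is, once renormalized, itself a total index bounded by one. Theorem 3 does not apply to it, because the distribution of $f_u^*$ is not determined by that of $f_u^{tot}$.

## 4. Total indices nearly bounded by one

An index that exceeds one only slightly might be acceptable in practice. This section determines how much such a tolerance can gain. For $0<\varepsilon\le1$, assume that

**(A2):** $\mathcal Y=\mathbb R^n$; $D(0)=0$ and $D(cY)=cD(Y)$ for $c>0$; and $S^D_{T_u}\le1+\varepsilon$ for all bounded models.

A dispersion that is homogeneous of another positive degree is treated by taking a root.

**Theorem 5.** *Assume (A2), and set $\kappa:=4001\,n^2\sqrt\varepsilon$.*

*(i) For $Y,Z$ and $L$ as in Theorem 1,*
$$
D(Z)\le(eL)^{\kappa}\,D(Y).
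$$

*(ii) Let $n=1$ and $\kappa\le1/4$. If $D$ is a norm on bounded centered variables and $D(\sigma)=1$, then every such variable satisfies*
$$
\tfrac1{22}\,\|Y\|_{2-4\kappa}\ \le\ D(Y)\ \le\ 9\,\|Y\|_{2+8\kappa}.
$$

*(iii) There is an absolute $c_1>0$ such that $D=\|\cdot\|_{2+c_1\sqrt\varepsilon}$ satisfies (A2) with $n=1$. Hence $\kappa$ cannot be replaced by $o(\sqrt\varepsilon)$ in (i) or (ii).*

*Proof.* See Appendix H. □

## 5. Test cases

We give two analytical examples with independent inputs $X_1,X_2\sim\mathcal U(-\pi,\pi)$ and a constant weight. Both use the $\ell_p$-based kernel $k_p(y,z)=|y|^p|z|^p$, for which
$$
\sqrt{S^{k_p}_{T_1}}=\mathbb E|f_1^{tot}|^p\big/\,\mathbb E|f^c|^p .
$$

### 5.1. Interaction term of the Ishigami function ($d=2$, $n=1$)

Let $f(\mathbf X)=X_1^4\sin X_2$. Then $f^c=f$ and $f_1^{tot}=(X_1^4-\pi^4/5)\sin X_2$. Hence
$$
\sqrt{S_{T_1}^{k_1}}=5\int_0^1|x^4-\tfrac15|\,dx=\frac{8}{5^{5/4}}\approx1.07>1 .
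$$
This contradicts the bound $S_{T_u}^k\le1$ in [1, Lemma 1]. The proof given there represents $f_u^{tot}$ as a conditional expectation of $f^c$, given variables that include $(\mathbf X_u^w,\mathbf U)$. Such a conditional expectation is in fact $f^c$ itself. For the $\ell_p$-based kernels with $p\ge1$, the other inequalities of that lemma follow from Jensen's inequality and are unaffected.

### 5.2. A factor with a random sign ($d=2$, $n=1$)

Let $f(\mathbf X)=g(X_1)\operatorname{sign}(X_2)$. The ratio above becomes $\|g-\mathbb Eg\|_p^p/\|g\|_p^p$. Its supremum over $g$ is $C_p^p$, where $C_p$ is the norm of centering on $L^p[0,1]$ [10]. By [11, Theorem 2.1], no model gives more. The known values of $C_p$ yield Table 1.

| $p$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $\sup_f\sqrt{S_{T_1}^{k_p}}$ | $2$ | $1$ | $(17+7\sqrt7)/27\approx1.32$ | $1+2/\sqrt3\approx2.15$ |

Table 1: Supremum of the square root of the $\ell_p$-based total index.

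## 6. Conclusion

Up to closure, repeated conditional centering can produce every distribution that the covariance allows. An index computed from the distribution of the total SF must therefore either ignore higher moments or sometimes rank a group of inputs above the full set. Theorem 5 gives the sharp order of this trade-off. To capture higher moments with a bounded index, one can apply the feature map before centering, as the normalized Morris-type measure does.

Two refinements are left open. We do not claim that the factor $n^2$ in Theorem 1 is optimal. Also, for unbounded targets and in the boundary cases of the covariance order, Theorem 2 describes the reachable distributions only up to closure.

## Appendix A. Proof of Proposition 1

Every model satisfies $f^c\to f_u^{tot}$, with signal $\mathbf U$.

Conversely, let $(Y,G)$ realize $Y\to Z$. By (A1), there are Borel maps $g_1,g_2$ such that $g_1(\mathbf U)\overset d=G$ and $g_2(\mathbf X^w_u)$ is uniform on $[0,1]$. Choose a Borel map $h$ such that $h(g,\cdot)$ sends the uniform distribution to the distribution of $Y$ given $G=g$. By (A1) again, there is a model with
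$$
f(\mathbf X^w)=h\big(g_1(\mathbf U),g_2(\mathbf X_u^w)\big).
$$
By independence, $(f(\mathbf X^w),g_1(\mathbf U))\overset d=(Y,G)$ and $\mathbb E[f(\mathbf X^w)|\mathbf U]=\mathbb E[f(\mathbf X^w)|g_1(\mathbf U)]$. The result follows.

## Appendix B. Proof of Lemma 1

We use throughout that $Y\ge_{cx}\mathbb E[Y|G]$ for any $G$.

(i) Independently for $i=1,2$, let $\tilde Y_i$ equal $Y_i$ with probability $t_i$, and a fresh copy of $Y_i$ otherwise. Then $\tilde Y_1+\tilde Y_2\overset d=Y_1+Y_2$, and its conditional mean given $(Y_1,Y_2)$ is $t_1Y_1+t_2Y_2$.

(ii) The relation $\ge_{cx}$ is transitive: glue the two couplings so that the end vectors are conditionally independent given the middle one. It then suffices to show that $Y\ge_{cx}Y'\to Z$ implies $Y\Rightarrow_1Z$, since this moves a $\ge_{cx}$ step to the end of any chain.

Let $G$ be the signal for $Y'\to Z$. Glue the couplings so that $G$ and $Y$ are conditionally independent given $Y'$. Then $\mathbb E[Y|Y',G]=Y'$, and so $\mathbb E[Y|G]=\mathbb E[Y'|G]$. Therefore
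$$
\mathbb E\big[\,Y-\mathbb E[Y|G]\ \big|\ Y',G\big]=Y'-\mathbb E[Y'|G]\overset d=Z .
$$
Note that the signal is unchanged.

(iii) If $\alpha\to\alpha'$ with signal $G$, take $(\alpha,G)$ independent of $(V,V',\sigma')$ and use the signal $(G,V)$. We have
$$
\mathbb E[\alpha V+\sigma'V'|G,V]=\mathbb E[\alpha|G]\,V,
$$
so $\alpha V+\sigma'V'\to\alpha'V+\sigma'V'$. After $N$ steps, the coefficient of $V$ is some $\alpha''\ge_{cx}\beta$. By (i), we also have $\sigma'\ge_{cx}t\sigma''$ for a uniform sign $\sigma''$. Take these two couplings independent of each other and of $(V,V')$, and condition on $(\beta,\sigma'',V,V')$.

## Appendix C. Proof of Lemma 2

**A computation in the plane.** Let $v_\theta:=(\cos\theta,\sin\theta)$ and $v_\theta^\perp:=(-\sin\theta,\cos\theta)$. Let $\theta_0,\dots,\theta_N$ be equally spaced with gap $\delta$, and let $0<\gamma\le\gamma_j\le1$. Define
$$
x_0:=v_{\theta_0},\qquad x_j:=x_{j-1}-\gamma_j\langle x_{j-1},v_{\theta_j}^\perp\rangle v_{\theta_j}^\perp . \tag{2}
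$$
Then $|x_j|\le1$. Writing $x_j=s_jv_{\theta_j}+t_jv_{\theta_j}^\perp$, we have
$$
s_j=s_{j-1}\cos\delta\pm t_{j-1}\sin\delta,\qquad t_j=(1-\gamma_j)(t_{j-1}\cos\delta\mp s_{j-1}\sin\delta).
$$
Thus $|t_j|\le(1-\gamma)(|t_{j-1}|+\delta)$, and by induction $|t_j|\le\delta(1-\gamma)/\gamma$. It follows that
$$
s_j\ge s_{j-1}-\delta^2/2-\delta^2(1-\gamma)/\gamma\ge s_{j-1}-\delta^2/\gamma .
$$
Hence
$$
s_N\ge1-N\delta^2/\gamma,\qquad |t_N|\le\delta(1-\gamma)/\gamma. \tag{3}
$$

**(i)** Take the two vectors $Y,Z$ independent. For $x=(x',x'')\in\mathbb R^2$, set $W_x:=x'Y+x''Z$. Fix $\theta$ and let $H:=W_{v_\theta^\perp}$. Then $|H|\le\sqrt2R$ and $\mathbb E[W_xH^{\mathsf T}]=\langle x,v_\theta^\perp\rangle I_n$.

Let $J$ be independent and uniform on $\{1,\dots,n\}$. Let $\zeta$ be a random sign with $\mathbb E[\zeta|Y,Z,J]=H_J/(\sqrt2R)$. Given $J$, the sign $\zeta$ is uniform and $W_x$ is centered. With $\mathbf e_1,\dots,\mathbf e_n$ the canonical basis, we get
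$$
\mathbb E[W_x|J,\zeta]=\zeta\,\mathbb E[\zeta W_x|J]=\frac{\langle x,v_\theta^\perp\rangle}{\sqrt2R}\,\zeta\,\mathbf e_J .
$$
The conditional mean of this vector given $(Y,Z)$ is $\gamma\langle x,v_\theta^\perp\rangle H$, where $\gamma:=1/(2nR^2)$. Here $\gamma\le1$, since $R^2\ge n$.

Thus $W_{x_{j-1}}\Rightarrow_1W_{x_j}$ for the recursion (2) with $\gamma_j=\gamma$. Let the angles run from $0$ to $\pi/2$. Then
$$
Y\Rightarrow_NW_{x_N}\ge_{cx}\mathbb E[W_{x_N}|Z]=s_NZ .
$$
By (3), $s_N\ge1-\pi^2nR^2/(2N)\ge1-5nR^2/N$. We conclude by Lemma 1 (i), and by exchanging $Y$ and $Z$.

**(ii)** Now set $W_x:=x'Y_1-x''Y_2$. For $\theta\in[0,\pi/4]$, let $J\in\{1,2\}$ be independent of $(Y_1,Y_2)$, with probabilities
$$
(p_1,p_2):=(\sin\theta,\cos\theta)/(\sin\theta+\cos\theta).
$$
Use the signal $Y_J$, without revealing $J$. This signal is independent of $J$, and $\mathbb E[Y_i|J,Y_J]=\mathbb 1_{J=i}Y_J$. Therefore
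$$
\mathbb E[W_x|Y_J]=(p_1x'-p_2x'')Y_J .
$$
The conditional mean of this vector given $(Y_1,Y_2)$ is
$$
(p_1x'-p_2x'')(p_1Y_1+p_2Y_2)=(\sin\theta+\cos\theta)^{-2}\langle x,v_\theta^\perp\rangle W_{v_\theta^\perp}.
$$
We obtain (2) with $\gamma_j\in[1/2,1]$. For $\delta=\pi/(4N)$, (3) gives $s_N-|t_N|\ge1-3/N$.

If the angles run from $0$ to $\pi/4$, both coordinates of $x_N$ are at least $(1-3/N)/\sqrt2$, and Lemma 1 (i) gives the first direction. If they run from $\pi/4$ to $0$, conditioning $W_{x_N}$ on $Y_1$ gives $s_NY_1$, and hence the second direction.

**(iii)** By (i) with $n=1$ and $R^2=2$, the variables $\sigma$ and $\tau$ are $10$-linked. Apply Lemma 1 (iii) with $t=1-10/N$.

## Appendix D. Proof of Lemma 3

The idea is to transfer $A$ to an independent copy while the noise $W-A$ stays behind. The noise is then independent of the part that we keep, and one step removes it.

**Integer coefficients.** Let $\psi(a):=a(a-1)/2$, so that $\psi(1-a)=\psi(a)$ and $\psi(a+1)-\psi(a)=a$. Let $\xi$ be uniform on $[0,1)$, and set
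$$
\Phi(s):=\mathbb E\,\psi(\lfloor s+\xi\rfloor),\qquad s\in[1,m].
$$
This function interpolates $\psi$ linearly between the integers. It is continuous and strictly increasing, and $\Phi(1)=0$.

The curve $\Phi(s)+\Phi(t)=\Phi(m)$ joins $(m,1)$ to $(1,m)$, with $s$ decreasing and $t$ increasing. For $j=0,\dots,2m-2$, let $(s_j,t_j)$ be its point with $t_j-s_j=j-(m-1)$. Then $s_{j-1}-s_j$ and $t_j-t_{j-1}$ lie in $(0,1)$.

Let $I$ be uniform on $\{1,2\}$ and independent of $\xi$. Define
$$
a_j:=\begin{cases}\lfloor s_j+\xi\rfloor&\text{if }I=1,\\ 1-\lfloor t_j+\xi\rfloor&\text{if }I=2.\end{cases}
$$
On the events $\{I=1\}$ and $\{I=2\}$, the variable $a_0$ equals $m$ and $0$ respectively, while $a_{2m-2}$ equals $1$ and $1-m$. Moreover, $a_{j-1}-a_j$ is the indicator of an event $E_j$ of positive probability.

The quantity $\mathbb E\psi(a_j)=(\Phi(s_j)+\Phi(t_j))/2$ does not depend on $j$. Since $\psi(a_{j-1})-\psi(a_j)=a_j\mathbb 1_{E_j}$, we obtain $\mathbb E[a_j\mathbb 1_{E_j}]=0$. Equivalently,
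$$
\mathbb E[a_{j-1}|E_j]=1. \tag{4}
$$
Define $b_j$ in the same way, with the cases $I=1$ and $I=2$ exchanged.

**The chain.** Let $(W_1,A_1)$ and $(W_2,A_2)$ be independent copies of a coupling with $\mathbb E[W|A]=A$, independent of $(I,\xi)$. Set
$$
V_{j,l}:=\frac{a_jA_1+b_lA_2}{m}+(W_I-A_I).
$$
Then $V_{0,0}=W_I\overset d=W$. Given $(I,\xi,A_1)$, both $A_2$ and $W_I-A_I$ have mean zero. For the signal $G:=(\mathbb 1_{E_j},\mathbb 1_{E_j}A_1)$, it follows that
$$
\mathbb E[V_{j-1,l}|G]=\frac1m\mathbb E[a_{j-1}A_1|G]=\frac1m\mathbb 1_{E_j}A_1 .
$$
The last equality uses (4) on $E_j$, and $\mathbb EA_1=0$ on its complement. Thus $V_{j-1,l}\to V_{j,l}$. By symmetry, $V_{j,l-1}\to V_{j,l}$.

After $4m-4$ steps, we reach
$$
V_{2m-2,2m-2}=\frac{A_I}{m}+(W_I-A_I)-\Big(1-\frac1m\Big)A_{3-I}.
$$
The vector $A_{3-I}$ is distributed as $A$ and is independent of $(W_I,A_I)$. One more step, with signal $(W_I,A_I)$, leaves $-(1-1/m)A_{3-I}$.

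## Appendix E. Proof of Theorem 1

**(i)** After a linear change of variables, $\Sigma=I_n$. Note that $L\ge1$. Set $R:=2\sqrt n$. We first connect $Y$, through few links, to a vector bounded by $R$.

By Lemma 2 (ii), $Y$ is linked to the symmetric vector $Y^s:=(Y_1-Y_2)/\sqrt2$. By Lemma 2 (iii) with $V=Y^s$ and $V'=0$, the latter is linked to $Y^0:=\tau Y^s$. The distribution $\lambda_0$ of $Y^0$ is symmetric and has identity covariance. It is supported in the ball of radius $2L$ and has mass at least $1/2$ at zero.

Given $\lambda_j$, let $p_j:=\lambda_j(|y|>R)$, and suppose that $\lambda_j(\{0\})\ge p_j$. Define $(V,V')$ as follows.

- With probability $2p_j$, it equals $(y/\sqrt2,0)$, where $y$ is drawn from $\lambda_j$ conditioned on $|y|>R$.
- Otherwise it equals $(0,y)$, where $y$ is drawn from the normalization of $\lambda_j|_{\{|y|\le R\}}-p_j\delta_0$.

Then $\tau V+\sigma'V'$ has distribution $\lambda_j$. Let $\lambda_{j+1}$ be the distribution of $\sigma V+\sigma'V'$. It is symmetric, has identity covariance, and is $10$-linked to $\lambda_j$.

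This operation divides each point outside the ball of radius $R$ by $\sqrt2$ and doubles its mass. The extra mass $p_j$ is taken from zero. By induction, $p_j=2^j\,\mathbb P(|Y^0|^2>2^jR^2)$, and
$$
\sum_{j\ge0}2^j\,\mathbb P(|Y^0|^2>2^jR^2)\le\frac{2\,\mathbb E|Y^0|^2}{R^2}=\frac12 .
$$
So the mass at zero always suffices. After $\lceil2\log_2L\rceil$ operations, the distribution is supported in the ball of radius $R$.

Do the same for $-Z$. By Lemma 2 (i), the two resulting distributions are $K$-linked with $K:=20n^2$. Thus $Y$ and $-Z$ are joined by $\ell\le7+4\log_2L\le7\Lambda$ links, each with constant $K$.

Use $N_0:=\lceil28K\Lambda/\eta\rceil$ steps per link. Since $K/N_0\le1/2$, we have $(1-K/N_0)^\ell\ge e^{-2K\ell/N_0}\ge e^{-\eta/2}$. Lemma 1 gives
$$
Y\Rightarrow_{\ell N_0}-e^{-\eta/2}Z. \tag{5}
$$
Let $m:=\lceil2/\eta\rceil+1$, so that $1-1/m\ge e^{-1/(m-1)}\ge e^{-\eta/2}$. By (5) and Lemma 1, there is a vector $W$ with
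$$
Y\to_{\ell N_0}W\ge_{cx}-\frac{e^{-\eta}}{1-1/m}\,Z .
$$
Lemma 3 gives $W\to_{4m}e^{-\eta}Z$. Finally, $\eta\le\Lambda$ and $\Lambda\ge1$ imply
$$
\ell N_0+4m\le(7\cdot561\,n^2+16)\,\Lambda^2/\eta\le4000\,n^2\Lambda^2/\eta .
$$

**(ii)** We use [11, Theorem 2.1]: for $1<p<\infty$, we have $\|Y-\mathbb E[Y|G]\|_p\le C_p\|Y\|_p$, where
$$
C_p=\max_{0\le\alpha\le1}\big(\alpha^{p-1}+(1-\alpha)^{p-1}\big)^{1/p}\big(\alpha^{1/(p-1)}+(1-\alpha)^{1/(p-1)}\big)^{1-1/p}.
$$
Put $s:=\log(p-1)$. The logarithm of the expression being maximized is $g_\alpha(s)+g_\alpha(-s)$, where
$$
g_\alpha(s):=\frac{\log\big(\alpha^{e^s}+(1-\alpha)^{e^s}\big)}{1+e^s},\qquad g_\alpha(0)=0 .
$$
For $x\in[1/2,2]$, we have $\alpha^x+(1-\alpha)^x\ge1/2$, and $\alpha^x|\log\alpha|^i$ is uniformly bounded for $i\le2$. Hence $g_\alpha''$ is bounded on $|s|\le\log2$, uniformly in $\alpha$. Taylor's formula gives an absolute $C_0$ such that
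$$
\log C_p\le C_0(p-2)^2,\qquad 2\le p\le3. \tag{6}
$$

Now $\|\sigma\|_p=1$ and $\|Z_L\|_p=L^{1-2/p}\ge L^{(p-2)/3}$. A chain of $N$ steps therefore requires
$$
\tfrac13(p-2)\log L-\eta\le NC_0(p-2)^2 .
$$
The choice $p-2=6\eta/\log L$ gives $N\ge(\log L)^2/(36C_0\eta)$.

## Appendix F. Proof of Theorem 2

Let $\mathcal F_l$ be increasing finite $\sigma$-fields that generate the $\sigma$-field of $Y$, and set $Y_l:=\mathbb E[Y|\mathcal F_l]$. By martingale convergence, Jensen's inequality and Fatou's lemma, $q_{Y_l}$ increases pointwise to $q_Y$.

**Step 1.** *Let $Z'$ be a bounded centered vector with values in a finite-dimensional subspace. If $q_{Z'}\le q_{Y_l}$ for some $l$, then $tZ'$ is reachable from $Y$ for all $t\in[0,1)$.*

A functional that vanishes on the values of $Y_l$ vanishes almost surely on $Z'$. Hence $Z'$ lies in the span of these values. If the span is zero, use the signal $Y$. Otherwise, identify the span with a Euclidean space in which $Y_l$ has identity covariance.

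Let $\boldsymbol\sigma$ be a vector of independent uniform signs, independent of $Z'$, and set $Z'':=Z'+(I-\Sigma_{Z'})^{1/2}\boldsymbol\sigma$. This vector is bounded, has identity covariance and satisfies $Z''\ge_{cx}Z'$. For small $\eta$ and large $m$, (5) and Lemma 1 give
$$
Y\ge_{cx}Y_l\Rightarrow_N-e^{-\eta/2}Z''\ge_{cx}-\frac{t}{1-1/m}Z'
$$
for some finite $N$. Lemmas 1 (ii) and 3 complete the step.

**Step 2.** *Let $Z$ be bounded with $q_Z\le q_Y$, let $E\subset\mathcal Y^*$ be a finite-dimensional subspace, and let $c\in(0,1)$. Then $c^2q_Z\le q_{Y_l}$ on $E$ for large $l$.*

Let $E_0:=\{a\in E:q_Y(a)=0\}$. The elements of this subspace vanish almost surely on $Z$ and on every $Y_l$, so it suffices to work on a complement of $E_0$. On the unit sphere of that complement, the open sets $\{c^2q_Z<q_{Y_l}\}$ increase with $l$ and cover the sphere. By compactness, one of them is the whole sphere.

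**Proof of (i).** Choose $c'\in(c,1)$. Step 2 with $E=\mathbb R^n$ gives $q_{c'Z}\le q_{Y_l}$ for some $l$. Apply Step 1 with $Z'=c'Z$ and $t=c/c'$.

Suppose that $Y$ and $Z$ are simple. Every signal used in Appendices B, C and D then takes finitely many values. Centering a simple vector with respect to such a signal gives a simple vector.

**Proof of (ii).** Each step decreases $q$, so the condition is necessary by Fatou's lemma.

Conversely, let $q_Z\le q_Y$. The vector $Z$ is an $L^1$ limit of its conditional expectations on finite $\sigma$-fields, and these satisfy the same inequality. We may thus assume that $Z$ is measurable with respect to a finite $\sigma$-field $\mathcal G$.

Let $\mathcal C$ be the set of centered $\mathcal G$-measurable vectors $Z'$ such that $q_{Z'}\le q_{Y_l}$ for some $l$. It is a convex subset of a finite power of $\mathcal Y$. By Step 1, it suffices to show that $Z$ lies in its norm closure. By convexity, this closure is also its weak closure.

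Fix $E$ and $c$ as in Step 2, and take $l$ large. The map
$$
\langle a,Y_l\rangle\mapsto c\langle a,Z\rangle,\qquad a\in E,
$$
is a well-defined linear contraction from a subspace of $L^2(\mathcal F_l)$ into the centered elements of $L^2(\mathcal G)$. Extend it by zero on the orthogonal complement. The extension $M$ is a finite matrix, so it also acts on $\mathcal Y$-valued vectors.

The vector $Z':=MY_l$ satisfies $\langle a,Z'\rangle=M\langle a,Y_l\rangle$ for all $a\in\mathcal Y^*$. Hence $Z'\in\mathcal C$, and $\langle a,Z'\rangle=c\langle a,Z\rangle$ for $a\in E$. Since $E$ and $c<1$ are arbitrary, $Z$ is in the weak closure of $\mathcal C$.

## Appendix G. Proof of Theorem 4

For a simple centered $Y$, set $M(Y):=\mathbb E\phi(Y)$, so that $D_k(Y)=\|M(Y)\|^2$.

**(a) implies (b).** Let $Y,Z$ be simple and centered, with $\Sigma_Z\preceq\Sigma_Y$. For $t\in(0,1)$, let $Y_t$ be a mixture of $Y$, with weight $1-t$, and of a fixed simple centered vector with covariance $\Sigma_Y+I_n$. Then $\Sigma_{Y_t}=\Sigma_Y+tI_n\succeq c^{-2}\Sigma_Z$ for some $c\in(0,1)$. Theorem 3 (i), applied to $Z/c$, gives $\|M(Z)\|\le\|M(Y_t)\|$. Since $M(Y_t)$ is affine in $t$, letting $t\to0$ yields
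$$
\Sigma_Z\preceq\Sigma_Y\quad\Longrightarrow\quad\|M(Z)\|\le\|M(Y)\|. \tag{7}
$$

If $\Sigma_Y=\Sigma_Z$, the equal mixture of $Y$ and $Z$ has the same covariance. By (7), the vectors $M(Y)$, $M(Z)$ and their midpoint have the same norm. Hence $M(Y)=M(Z)$.

We can therefore write $M(Y)=Q(\Sigma_Y)$. The map $Q$ is defined on all positive semidefinite matrices, is affine there by mixing, and vanishes at zero. It extends linearly to symmetric matrices.

Set $By:=\phi(y)-Q(yy^{\mathsf T})$. This function has mean zero under every simple centered distribution. The distribution with masses $1/(1+t)$ at $ty$ and $t/(1+t)$ at $-y$ gives $B(ty)=-tB(-y)$ for $t>0$. Thus $B$ is odd and homogeneous. Equal masses at $y$, $z$ and $-y-z$ then give additivity, so $B$ is linear.

Finally, (7) gives $\|Q(yy^{\mathsf T})+tQ(zz^{\mathsf T})\|^2\ge\|Q(yy^{\mathsf T})\|^2$ for $t>0$. Differentiating at $t=0$ gives the sign condition.

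**(b) implies (a).** For square-integrable centered $Y$, we have $\mathbb E\phi(Y)=Q(\Sigma_Y)$. By spectral decomposition, $\langle Q(\Sigma),Q(\Sigma')\rangle\ge0$ for all positive semidefinite $\Sigma,\Sigma'$. Hence $\|Q(\Sigma+\Sigma')\|\ge\|Q(\Sigma)\|$. It remains to note that $\Sigma_{f_u^{tot}}\preceq\Sigma_{f^c}$.

**The invariant case.** Formula (1) is immediate for $n=1$, so let $n\ge2$. We have
$$
\langle Q(yy^{\mathsf T}),Q(zz^{\mathsf T})\rangle=\tfrac14\sum_{\pm,\pm}k(\pm y,\pm z).
$$
The symmetric bilinear form $\langle Q(\cdot),Q(\cdot)\rangle$ is therefore invariant under orthogonal conjugation. Symmetric matrices split into two inequivalent irreducible parts, the multiples of $I_n$ and the traceless matrices. It follows that
$$
\langle Q(\Sigma),Q(\Sigma')\rangle=a\operatorname{tr}\Sigma\operatorname{tr}\Sigma'+b\operatorname{tr}(\Sigma\Sigma').
$$
A nonzero traceless $\Sigma=\Sigma'$ gives $b\ge0$. The sign condition for orthonormal $y,z$ gives $a\ge0$.

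## Appendix H. Proof of Theorem 5

**(i)** By Proposition 1, each step multiplies $D$ by at most $e^\varepsilon$. Apply Theorem 1 (i) with $\eta=\Lambda\sqrt\varepsilon$. We get $e^{-\eta}D(Z)\le e^{N\varepsilon}D(Y)$, with $\eta+N\varepsilon\le\kappa\Lambda$. The result follows because $e^\Lambda=eL$.

**(ii)** Apply (i) to a nonzero $Y$ and to $\|Y\|_2\,\sigma$, in both orders, with $L=\|Y\|_\infty/\|Y\|_2$. This gives
$$
e^{-\kappa}\|Y\|_\infty^{-\kappa}\|Y\|_2^{1+\kappa}\le D(Y)\le e^{\kappa}\|Y\|_\infty^{\kappa}\|Y\|_2^{1-\kappa}. \tag{8}
$$
Note that $(2e)^\kappa\le2$. Split $Y$ into the finitely many nonzero pieces among
$$
Y_0:=Y\mathbb 1_{|Y|\le1},\qquad Y_j:=Y\mathbb 1_{e^{(j-1)/\kappa}<|Y|\le e^{j/\kappa}},\quad j\ge1 .
$$

*Upper bound.* Assume that $\|Y\|_{2+8\kappa}=1$. For $j\ge1$, we have $\|Y_j\|_2^2\le e^{-8(j-1)}$. Since $1-\kappa\ge3/4$, (8) gives
$$
D(Y_j-\mathbb EY_j)\le2e^{j}e^{-3(j-1)} .
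$$
Likewise, $D(Y_0-\mathbb EY_0)\le2$. By the triangle inequality, $D(Y)\le2+2e/(1-e^{-2})\le9$.

*Lower bound.* Let $p:=2-4\kappa\ge1$. Assume first that $Y$ is symmetric and that $\|Y\|_p=1$. Some $j\ge0$ satisfies $\mathbb E|Y_j|^p\ge2^{-j-1}$. If $j=0$, then $\|Y_0\|_2\ge1/2$. If $j\ge1$, then $\|Y_j\|_2^2\ge e^{4(j-1)}2^{-j-1}$. In both cases,
$$
\|Y_j\|_2\ge\tfrac12\max(1,e^{j-1}).
$$
The variable $Y_j$ is centered by symmetry, and (8) gives $D(Y_j)\ge1/(4e)$.

Symmetry also gives $\mathbb E[Y_j|Y-Y_j]=0$, so $Y\to Y_j$ with signal $Y-Y_j$. As $\kappa\le1/4$ forces $\varepsilon<0.01$, we obtain $D(Y)\ge1/(4e(1+\varepsilon))\ge1/11$.

For a general centered $Y$, let $Y'$ be an independent copy. Then
$$
\|Y\|_p\le\|Y-Y'\|_p\le11\,D(Y-Y')\le22\,D(Y).
$$

**(iii)** Choose $c_1\in(0,1]$ with $C_0c_1^2\le1/2$, and let $p:=2+c_1\sqrt\varepsilon$. By (6), $C_p\le e^{\varepsilon/2}\le1+\varepsilon$, so $D=\|\cdot\|_p$ satisfies (A2). For this dispersion, $D(Z_L)/D(\sigma)=L^{1-2/p}$. Letting $L\to\infty$ shows that (i) requires $\kappa\ge c_1\sqrt\varepsilon/3$, and that (ii) requires $8\kappa\ge c_1\sqrt\varepsilon$.

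## References

[1] M. Lamboni, Kernel-based sensitivity indices for any model behavior and screening, arXiv preprint, November 2023.

[2] I. M. Sobol', Sensitivity estimates for nonlinear mathematical models, Math. Modeling Comput. Experiment 1 (1993).

[3] T. Homma, A. Saltelli, Importance measures in global sensitivity analysis of nonlinear models, Reliab. Eng. Syst. Saf. 52 (1996).

[4] M. Lamboni, H. Monod, D. Makowski, Multivariate sensitivity analysis to measure global contribution of input factors in dynamic models, Reliab. Eng. Syst. Saf. 96 (2011).

[5] F. Gamboa, A. Janon, T. Klein, A. Lagnoux, Sensitivity analysis for multidimensional and functional outputs, Electron. J. Stat. 8 (2014).

[6] M. Lamboni, S. Kucherenko, Multivariate sensitivity analysis and derivative-based global sensitivity measures with dependent variables, Reliab. Eng. Syst. Saf. 212 (2021).

[7] L. J. Savage, Elicitation of personal probabilities and expectations, J. Amer. Statist. Assoc. 66 (1971).

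[8] N. J. Kalton, B. Randrianantoanina, Surjective isometries on rearrangement-invariant spaces, Quart. J. Math. 45 (1994).

[9] C. Franchetti, E. M. Semenov, A Hilbert space characterization among function spaces, Anal. Math. 21 (1995).

[10] C. Franchetti, The norm of the minimal projection onto hyperplanes in $L^p[0,1]$ and the radial constant, Boll. Unione Mat. Ital. B (7) 4 (1990).

[11] E. Shargorodsky, T. Sharia, Sharp estimates for conditionally centred moments and for compact operators on $L^p$ spaces, arXiv:2008.06925.

[12] S. Da Veiga, Kernel-based ANOVA decomposition and Shapley effects: application to global sensitivity analysis, arXiv:2101.05487.

[13] G. Mazo, A new paradigm for global sensitivity analysis, arXiv:2409.06271.

[14] J. Bect, X. Zhu, Uncertainty functionals revisited: concavity and Jensen's inequality, arXiv:2605.18100.

[15] T. Larsen, A. Alexanderian, A new kernel-based approach for the global sensitivity analysis of models with correlated inputs, arXiv:2603.00849.

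[16] V. Strassen, The existence of probability measures with given marginals, Ann. Math. Statist. 36 (1965).

[17] B. Misra, E. C. G. Sudarshan, The Zeno's paradox in quantum theory, J. Math. Phys. 18 (1977).

[18] T. Oikhberg, Products of orthogonal projections, Proc. Amer. Math. Soc. 127 (1999).

[19] A. Komisarski, Compositions of conditional expectations, Amemiya–Andô conjecture and paradoxes of thermodynamics, J. Funct. Anal. 273 (2017).

[20] O. Kallenberg, Foundations of Modern Probability, 2nd ed., Springer, 2002.

[21] M. D. Morris, Factorial sampling plans for preliminary computational experiments, Technometrics 33 (1991).
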